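# A Short Proof of Second-Order Optimality for Perturbed Decentralized Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Tziotis, Caramanis and Mokhtari showed that Perturbed Decentralized Gradient Tracking (PDGT) finds a second-order stationary point in polynomially many communication rounds. We give a short, self-contained proof of their theorem. It rests on one contraction inequality for the disagreement between nodes. Applied to one run of the method, the inequality yields descent and localization. Applied to the difference of two runs, it yields escape from saddle points. The proof covers the original stepsizes and the inexact consensus subroutines. It also permits a larger stepsize in the escape phase, for which the number of rounds is polylogarithmic in the dimension.

## 1 Introduction

When training data are spread over a network with no central server, the nodes must fit a common model by exchanging messages with their neighbors. With $m$ nodes, the task is

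$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$

where $f_i$ is known only to node $i$. For nonconvex losses, a point with a small gradient may be a saddle. One therefore also asks that the Hessian have no significantly negative eigenvalue.

The main theorem of Tziotis, Caramanis and Mokhtari [1, Theorem 3] states that, with high probability, PDGT reaches such a point within

$$\tilde O\left(\max\left\{\frac{\Delta}{(1-\sigma)^2\min\{\epsilon^2,\rho^2\}\gamma^3},\ \frac d{\gamma^6}\right\}\right) \tag{2}$$

communication rounds. Here $\epsilon,\gamma,\rho$ are the tolerances for the gradient, the curvature and the consensus error. The initial optimality gap is $\Delta$, and $1-\sigma$ is the spectral gap of the network.

The proof in [1] uses thirty lemmas. Its hardest part compares two runs that start close together near a saddle. The consensus error of each run is bounded separately and must be made smaller than their tiny initial separation. The argument involves a case distinction, stopping times, and a joint induction on two projections of the separation.

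**Contributions.** We never compare the consensus error of a single run with the separation. Gradient tracking is linear in the iterates, trackers and gradients together, so the *difference* of two runs obeys the same recursion as one run. The inequality that proves descent therefore also shows that the consensus error of the difference is a small fraction of the difference itself, however small that is. The case distinction, the stopping times and the two projections all become unnecessary. The complete proof uses five short lemmas and quotes no convergence result.

We recover the theorem of [1] in Corollary 1, without its hypothesis $\rho^2=\tilde O(\gamma^5/d)$. Corollary 2 shows that retuning the same algorithm gives polylogarithmic dependence on $d$, which is posed as a question in [1, Section 6].

### 1.1 Related Work

**Centralized settings.** The outline of our escape argument is due to Jin et al. They showed that the perturbations that fail to escape form a thin set [2], formulated the "improve or localize" principle [3], and compared two coupled runs by unrolling a linearized recursion [4]. For compressed SGD, Avdiukhin and Yaroslavtsev [5] save a factor of $d$ when the compressor is linear. Linearity of the mixing step plays a similar role here.

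**First-order optimality in decentralized settings.** Gradient tracking originates in [6, 7]. The exponentially weighted maximum in our Lemma 4 is the device used in the small-gain analysis of [8]. Our potential function is that of [1], whose first phase builds on [9].

**Second-order optimality in decentralized settings.** Asymptotic avoidance of saddles is proved in [10, 11]. The finite-time guarantees of [12, 13] assume bounded disagreement between local gradients. Xian and Huang [14] analyze a different, stochastic method and state a gradient complexity of $\tilde O(\epsilon^{-3})$, so we claim no priority for decentralized bounds free of polynomial factors in $d$. The closest work is [1], from which we take the algorithm, the sampling of indices and the voting scheme.

## 2 Preliminaries

We work under the assumptions of [1].

**Assumption 1.** *Each $\nabla f_i$ is $L_1$-Lipschitz.*

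**Assumption 2.** *Each $\nabla^2f_i$ is $L_2$-Lipschitz.*

**Assumption 3.** *The mixing matrix $W\in\mathbb R^{m\times m}$ is symmetric, $W\mathbf 1=\mathbf 1$, and its other $m-1$ eigenvalues have modulus at most $\sigma<1$. Multiplication by $W$ takes one communication round.*

**Definition 1.** *The vectors $x_1,\dots,x_m$, with mean $\bar x$, form an $(\epsilon,\gamma,\rho)$-second-order stationary point if*

$$\Big\|\frac1m\sum_i\nabla f_i(x_i)\Big\|\le\epsilon,\qquad \frac1m\sum_i\nabla^2f_i(x_i)\succeq-\gamma I,\qquad \frac1m\sum_i\|x_i-\bar x\|\le\rho .$$

Let $x_{\rm in}$ be the initial point and $f^*=\inf f>-\infty$. Put

$$\Delta=f(x_{\rm in})-f^*,\qquad p=1-\sigma,\qquad L=\max\{1,L_1,L_2\}.$$

All Hessians have norm at most $L$, so we may assume $\gamma\le L$.

Bold letters denote arrays $\mathbf v=(v_1,\dots,v_m)$ with one entry per node. We write

$$\bar v=\frac1m\sum_iv_i,\qquad \mathbf v_\perp=(v_i-\bar v)_i,\qquad \|\mathbf v\|^2=\frac1m\sum_i\|v_i\|^2=\|\bar v\|^2+\|\mathbf v_\perp\|^2 .$$

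The matrix $W$ preserves means, and $\|W\mathbf v_\perp\|\le\sigma\|\mathbf v_\perp\|$.

As in [1], $\tilde O$ and $\tilde\Theta$ hide the Lipschitz constants and logarithmic factors. These include logarithms of $m$ and of the initial local data, which arise only from the consensus protocol (compare [1, Lemmas 20 and 29]).

## 3 The Perturbed Decentralized Gradient Tracking Algorithm

Both phases of PDGT iterate

$$\mathbf x^{t+1}=W\mathbf x^t-\eta\,\mathbf y^t,\qquad \mathbf y^{t+1}=W\mathbf y^t+\mathbf g^{t+1}-\mathbf g^t, \tag{3}$$

where $g_i^t=\nabla f_i(x_i^t)$. Call $(\mathbf x,\mathbf y)$ a *state* if $\bar y=\frac1m\sum_i\nabla f_i(x_i)$. Averaging (3) shows that it maps states to states, and that

$$\bar x^{t+1}=\bar x^t-\eta\bar y^t,\qquad \bar y^t=\bar g^t. \tag{4}$$

For a weight $\alpha>0$, define the disagreement, the potential and the first-order residual by

$$D=\big(\|\mathbf x_\perp\|^2+\alpha\|\mathbf y_\perp\|^2\big)^{1/2},\qquad H=f(\bar x)+D^2,\qquad Z=\|\bar y\|^2+\|\mathbf x_\perp\|^2 .$$

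A subscript $t$ denotes the value at $(\mathbf x^t,\mathbf y^t)$. Note that $H\ge f^*$.

PDGT starts from $x_i=x_{\rm in}$ and $y_i=\nabla f(x_{\rm in})$, where $H=f(x_{\rm in})$. It repeats the following *pass*, using a random seed shared by the nodes.

**Phase I.** Run (3) for $T_1$ steps with stepsize $\eta_1$. Draw $J$ independent uniform indices from $\{0,\dots,T_1-1\}$ and apply test (C1) below to the corresponding states. Let $(\tilde{\mathbf x},\tilde{\mathbf y})$ be the first accepted state, and let $\tilde H$ be its potential. If none is accepted, a case left unspecified in [1], begin the next pass from $(\mathbf x^{T_1},\mathbf y^{T_1})$.

**Phase II.** Draw $\xi$ uniformly from the ball of radius $R$. Set $x_i^0=\tilde x_i+\xi$ for all $i$, and $\mathbf y^0=W^k\mathbf g^0$. Run (3) for $T_2$ steps with stepsize $\eta_2$. According to test (C3), either stop and return $\tilde{\mathbf x}$, or begin the next pass from $(\mathbf x^{T_2},\mathbf y^{T_2})$.

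The nodes can compute averages only approximately. We use the following guarantees, which are established in Section 8 with $k=\tilde O(1/p)$.

* **(C1)** The nodes make a common decision. They accept if $Z\le\hat\epsilon^2/4$ and reject if $Z>\hat\epsilon^2$.
* **(C2)** The integer $k$ is fixed in advance, $\sigma^k\le S$, and $\|\mathbf y^0_\perp\|\le R$ for every $\xi$ in the ball.
* **(C3)** The nodes make a common decision. They continue if $\tilde H-H_{T_2}\ge B$ and stop if $\tilde H-H_{T_2}<B/2$.

The two tests have the same margins as in [1, Corollary 9 and Theorem 7].

## 4 Theoretical Results

Fix a failure probability $\delta\in(0,1)$ and set

$$\ell=8\log_2\frac{200Ld(1+\Delta)}{\gamma\delta},\qquad S=\frac{\gamma}{200L\ell},\qquad R=S^{3/2},\qquad B=LS^3,\qquad \hat\epsilon=\min\{\epsilon,\rho,R\},$$

$$\alpha=\frac{p^2}{64L^2},\qquad \eta_1=\frac{p^2}{32L^2},\qquad K=\Big\lfloor\frac{2\Delta}B\Big\rfloor+1,\qquad J=\Big\lceil\ln\frac{2K}\delta\Big\rceil .$$

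Thus $\alpha,\eta_1=\Theta(p^2)$, $R=\tilde\Theta(\gamma^{3/2})$ and $B=\tilde\Theta(\gamma^3)$, as in [1]. The stepsize $\eta_2$ and the positive integers $T_1,T_2$ may take any values with

$$0<\eta_2\le\min\Big\{\eta_1,\frac SL\Big\},\qquad T_1\ge\frac{48\min\{\Delta,B\}}{\eta_1\hat\epsilon^2},\qquad T_2\ge T:=\Big\lceil\frac{\ell}{\eta_2\gamma}\Big\rceil. \tag{5}$$

Assumptions 1–3 and these choices are in force throughout. The first two theorems treat one phase each, and the third combines them. The proofs are in Sections 6–8.

**Theorem 1.** *If a run of Phase I satisfies $H_0-H_{T_1}\le\eta_1\hat\epsilon^2T_1/48$, then it accepts a state with probability at least $1-\delta/(2K)$.*

**Theorem 2.** *Suppose Phase II starts from an accepted state at which $\frac1m\sum_i\nabla^2f_i(\tilde x_i)$ has an eigenvalue below $-\gamma$. Then $\tilde H-H_{T_2}\ge B$ with probability at least $1-\delta/(2K)$.*

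**Theorem 3.** *With probability at least $1-\delta$, PDGT stops within $K$ passes and returns an $(\epsilon,\gamma,\rho)$-second-order stationary point. These passes use $\tilde O\big(K(T_1+T_2)\big)$ communication rounds.*

To compare with [1], we recall two of its conventions. First, both stepsizes there must be $O(p^2)$, by its conditions (41)–(44), which are imposed in its Theorem 6. Its choice of $\eta_2$ thus presupposes

$$\gamma^2/(dp)=\tilde O(p^2). \tag{6}$$

Second, it counts the passes as $\tilde\Theta(\gamma^{-3})$, treating $\Delta$ as a constant in that count. We display this factor.

**Corollary 1** (Theorem 3 of [1]). *Suppose $\epsilon^2=\tilde O(\gamma^3)$ and (6) holds. Then Theorem 3 applies with*

$$\eta_2=\tilde\Theta\Big(\frac{\gamma^2}{dp}\Big),\qquad T_1=\tilde\Theta\Big(\frac{\Delta}{p^2\min\{\epsilon^2,\rho^2\}}\Big),\qquad T_2=\tilde\Theta\Big(\frac d{\gamma^3}\Big).$$

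*The number of rounds is*

$$\tilde O\left(\frac{1+\Delta}{\gamma^3}\,\max\Big\{\frac{\Delta}{p^2\min\{\epsilon^2,\rho^2\}},\ \frac d{\gamma^3}\Big\}\right),$$

*which is (2) when the passes are counted as in [1].*

The extreme values in (5) give a better bound.

**Corollary 2.** *For arbitrary $\epsilon,\rho>0$, take the largest $\eta_2$ and the smallest $T_1,T_2$ allowed by (5). Then the number of rounds is*

$$\tilde O\left(\frac{\Delta}{p^2\min\{\epsilon^2,\rho^2\}}+\Big(1+\frac\Delta{\gamma^3}\Big)\Big(\frac1{p^2\gamma}+\frac1{\gamma^2}\Big)\right).$$

*This is polylogarithmic in $d$ and $1/\delta$. Under the hypotheses of Corollary 1, it is bounded by (2) with no factor of $\Delta$ suppressed.*

By Assumptions 1 and 2, the mean $\bar x$ of the output satisfies $\|\nabla f(\bar x)\|\le\epsilon+L_1\rho$ and $\nabla^2f(\bar x)\succeq-(\gamma+L_2\rho)I$. For a strict saddle function and small enough tolerances, it is therefore close to a local minimum, as in [1, Corollary 1].

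## 5 Conclusion and Future Work

The second-order analysis of PDGT needs no estimate on the tracking dynamics beyond the one used for first-order descent, provided that estimate is also applied to differences of runs. The restriction $\eta_2\le S/L$ is responsible for the term $\Delta/\gamma^5$ in Corollary 2. We leave open whether an equally short argument allows $\eta_2=\eta_1$ for all $\gamma$.

## References

[1] I. Tziotis, C. Caramanis, A. Mokhtari. Second-order optimality in non-convex decentralized optimization via perturbed gradient tracking. *NeurIPS*, 2020.

[2] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[3] C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

[4] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 2021. arXiv:1902.04811.

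[5] D. Avdiukhin, G. Yaroslavtsev. Escaping saddle points with compressed SGD. arXiv:2105.10090.

[6] P. Di Lorenzo, G. Scutari. NEXT: in-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[7] J. Xu, S. Zhu, Y. C. Soh, L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE CDC*, 2015.

[8] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[9] H. Sun, S. Lu, M. Hong. Improving the sample and communication complexity for decentralized non-convex optimization: joint gradient estimation and tracking. *ICML*, 2020.

[10] A. Daneshmand, G. Scutari, V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. arXiv:1809.08694.

[11] M. Hong, J. D. Lee, M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. arXiv:1802.08941.

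[12] S. Vlaski, A. H. Sayed. Distributed learning in non-convex environments, Part II: polynomial escape from saddle-points. arXiv:1907.01849.

[13] L. Qin, M. Cantoni, Y. Pu. Convergence analysis of noisy distributed gradient descent for non-convex optimization: saddle point escape. arXiv:2510.20246.

[14] W. Xian, H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

# Supplementary Material

## 6 Reaching a First-Order Stationary Point with Consensus

We begin with the contraction inequality. The arrays $\mathbf g^t$ in it need not be gradients.

**Lemma 1** (Contraction). *Let arbitrary arrays satisfy (3) with $0<\eta\le\eta_1$. If*

$$\|\mathbf g^{t+1}-\mathbf g^t\|\le L\big(\|\mathbf x_\perp^{t+1}\|+\|\mathbf x_\perp^t\|+b\big),$$

*then $D_{t+1}\le(1-\frac p2)D_t+\frac p8b$.*

*Proof.* Since $\eta/\sqrt\alpha\le p/4$, we have $\eta\|\mathbf y^t_\perp\|\le\frac p4D_t$. In particular, $\|\mathbf x_\perp^{t+1}\|\le(\sigma+\frac p4)D_t\le D_t$.

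The number $D_t$ is the norm of the pair $(\mathbf x^t_\perp,\sqrt\alpha\,\mathbf y^t_\perp)$. One step multiplies both components by $W$ and adds $\big(-\eta\mathbf y_\perp^t,\ \sqrt\alpha(\mathbf g^{t+1}-\mathbf g^t)_\perp\big)$. As $\sqrt\alpha L=p/8$, the triangle inequality gives

$$D_{t+1}\le\sigma D_t+\tfrac p4D_t+\tfrac p8(2D_t+b)=(1-\tfrac p2)D_t+\tfrac p8b.\qquad\square$$

**Lemma 2** (Descent). *A run of gradient tracking from a state, with $0<\eta\le\eta_1$, satisfies*

$$D_{t+1}\le(1-\tfrac p2)D_t+\tfrac p8\,\eta\|\bar y^t\|, \tag{7}$$

$$H_{t+1}\le H_t-\tfrac\eta4\big(\|\bar y^t\|^2+D_t^2\big). \tag{8}$$

*Proof.* By (4), $\|\mathbf x^{t+1}-\mathbf x^t\|\le\|\mathbf x_\perp^{t+1}\|+\|\mathbf x_\perp^t\|+\eta\|\bar y^t\|$. Assumption 1 and Lemma 1 then give (7). By convexity of the square,

$$D_{t+1}^2\le(1-\tfrac p2)D_t^2+\tfrac{p\eta^2}{32}\|\bar y^t\|^2 .$$

Next, $\|\nabla f(\bar x^t)-\bar y^t\|\le L\|\mathbf x^t_\perp\|\le LD_t$. Smoothness and the inequality $-2\langle a,y\rangle\le\|a-y\|^2-\|y\|^2$ give

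$$f(\bar x^{t+1})-f(\bar x^t)\le-\eta\langle\nabla f(\bar x^t),\bar y^t\rangle+\tfrac{L\eta^2}2\|\bar y^t\|^2\le-\tfrac\eta2(1-L\eta)\|\bar y^t\|^2+\tfrac{\eta L^2}2D_t^2 .$$

Add the two displays and use $\eta\le L\eta\le L^2\eta\le p/32$. $\square$

**Proof of Theorem 1.** By (8), $H$ never increases, and each step with $Z_t>\hat\epsilon^2/4$ lowers it by more than $\eta_1\hat\epsilon^2/16$. Hence at most $T_1/3$ indices are of this kind. By (C1), the probability that all $J$ samples are rejected is at most $3^{-J}\le\delta/(2K)$. $\square$

## 7 Escaping a Stationary Point with Negative Curvature

Fix an accepted state $(\tilde{\mathbf x},\tilde{\mathbf y})$, let $c$ be the mean of $\tilde{\mathbf x}$, and write $\eta=\eta_2$. The parameter choices give

$$L\eta\le S\le\frac1{200},\qquad R\le\frac S{14},\qquad LS\eta T\le\frac{LS\ell}\gamma+LS\eta\le\frac1{100}. \tag{9}$$

By (C1), the accepted state has $Z\le R^2$. Hence $\|\tilde{\mathbf x}_\perp\|\le R$ and $\|\nabla f(c)\|\le R+LR\le2LR$. A common shift by $\xi$ leaves $\tilde{\mathbf x}_\perp$ unchanged. So smoothness and (C2) bound the cost of the perturbation:

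$$H_0-\tilde H\le2LR^2+\tfrac L2R^2+\alpha R^2\le3B. \tag{10}$$

Call a vector $\xi$ in the ball *stuck* if its run has $\tilde H-H_{T_2}<B$. We first show that such a run stays near $\tilde{\mathbf x}$.

**Lemma 3** (Localization). *If $\xi$ is stuck, then $\|\mathbf x^t-\tilde{\mathbf x}\|\le S$ for all $t\le T$.*

*Proof.* By monotonicity and (10), $H_0-H_T\le H_0-H_{T_2}\le4B$. Cauchy–Schwarz, (8) and (9) bound the path length of the mean:

$$\Lambda:=\sum_{t<T}\eta\|\bar y^t\|\le\sqrt{\eta T\cdot16B}=4S\sqrt{LS\eta T}\le0.4\,S .$$

Summing (7) gives $D_t\le D_0+\Lambda/8\le2R+\Lambda/8$. Also $\|\bar x^t-c\|\le R+\Lambda$. Therefore

$$\|\mathbf x^t-\tilde{\mathbf x}\|\le\|\bar x^t-c\|+D_t+\|\tilde{\mathbf x}_\perp\|\le4R+\tfrac98\Lambda\le S.\qquad\square$$

Now put $A_i=\nabla^2f_i(\tilde x_i)$ and $A=\frac1m\sum_iA_i$. Suppose that the least eigenvalue of $A$ is $-\lambda<-\gamma$, with unit eigenvector $e$, and set $q=1+\eta\lambda$. Since $\eta L\le1$,

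$$(I-\eta A)e=qe,\qquad \|I-\eta A\|=q\le2 .$$

The next lemma shows that the stuck set is thin in the direction $e$.

**Lemma 4** (Separation). *If $\xi$ and $\xi'$ are stuck and $\xi-\xi'=se$ with $s>0$, then $s\le4S\,2^{-\ell}$.*

*Proof.* Mark the second run with primes, and consider the differences

$$\mathbf u^t=\mathbf x^t-\mathbf x'^{\,t},\qquad \mathbf w^t=\mathbf y^t-\mathbf y'^{\,t},\qquad \mathbf h^t=\mathbf g^t-\mathbf g'^{\,t}.$$

By linearity, $(\mathbf u,\mathbf w,\mathbf h)$ satisfies (3) and (4). Define

$$E_t=D(\mathbf u^t,\mathbf w^t),\qquad N=\max_{0\le t\le T}q^{-t}\|\mathbf u^t\|\ \ge s .$$

*Linearization.* We have $h_i^t=Q_i^tu_i^t$, where $Q_i^t$ is the average of $\nabla^2f_i$ over the segment from $x_i'^{\,t}$ to $x_i^t$. Assumptions 1 and 2 give

$$\|Q_i^t\|\le L,\qquad \|Q_i^t-A_i\|\le\tfrac L2\big(\|x_i^t-\tilde x_i\|+\|x_i'^{\,t}-\tilde x_i\|\big).$$

For $t\le T$, Lemma 3 shows that the last bound has root mean square at most $LS$ over $i$. Setting $r_i^t=(Q_i^t-A_i)\bar u^t+Q_i^t(u_i^t-\bar u^t)$, we obtain

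$$h_i^t=A_i\bar u^t+r_i^t,\qquad \|\mathbf r^t\|\le LSNq^t+L\|\mathbf u_\perp^t\|. \tag{11}$$

*The difference is nearly in consensus.* For $t<T$, we have $\|\bar u^{t+1}-\bar u^t\|=\eta\|\bar h^t\|\le\eta L\|\mathbf u^t\|\le SNq^t$. With (11) and $q\le2$, this gives

$$\|\mathbf h^{t+1}-\mathbf h^t\|\le LSNq^t+\|\mathbf r^{t+1}\|+\|\mathbf r^t\|\le L\big(\|\mathbf u_\perp^{t+1}\|+\|\mathbf u_\perp^t\|+4SNq^t\big).$$

Lemma 1, applied to the differences, yields

$$E_{t+1}\le(1-\tfrac p2)E_t+\tfrac p2\,SNq^t .$$

Initially $\mathbf u_\perp^0=0$ and $\mathbf w^0=W^k\mathbf h^0$, so $E_0\le\sqrt\alpha\,\sigma^kLs\le SN$ by (C2). By induction,

$$\|\mathbf u_\perp^t\|\le E_t\le SNq^t\qquad(t\le T). \tag{12}$$

*The difference grows.* By (4), (11) and (12),

$$\bar u^{t+1}=(I-\eta A)\bar u^t-\eta\bar r^t,\qquad \bar u^0=se,\qquad \|\bar r^t\|\le2LSNq^t .$$

Unrolling this recursion and using (9), we get

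$$\|\bar u^t-q^tse\|\le\eta\sum_{j<t}q^{t-1-j}\|\bar r^j\|\le2LS\eta T\,Nq^t\le\tfrac1{50}Nq^t .$$

Together with (12), this shows that

$$\big|\,q^{-t}\|\mathbf u^t\|-s\,\big|\le\big(\tfrac1{50}+S\big)N\le\tfrac13N\qquad(t\le T).$$

Maximizing over $t$ gives $N\le s+N/3$, so $N\le3s/2$. Taking $t=T$ then gives $\|\mathbf u^T\|\ge q^Ts/2$.

On the other hand, $\|\mathbf u^T\|\le2S$ by Lemma 3. Since $1+z\ge2^z$ on $[0,1]$, we have $q^T\ge2^{\eta\gamma T}\ge2^\ell$. Hence $s\le4S\,2^{-\ell}$. $\square$

**Proof of Theorem 2.** The stuck set is relatively open in the ball, hence measurable. Let $V$ be the $(d-1)$-dimensional volume of the central section of the ball orthogonal to $e$, with $V=1$ if $d=1$. By Lemma 4 and Fubini's theorem, the stuck set has volume at most $4S2^{-\ell}V$. The ball contains a double cone over that section, of volume $2RV/d$. Thus

$$\Pr(\xi\text{ is stuck})\le2d\,2^{-\ell}S^{-1/2}.$$

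As $\ell\ge60$, we have $2^{\ell/2}\ge\ell^4$. The definition of $\ell$ and the bound $K\le2(1+\Delta)/S^3$ now give

$$2^\ell\ge\ell^4\Big(\frac{200L}\gamma\Big)^4\frac{d(1+\Delta)}\delta=\frac{d(1+\Delta)}{S^4\delta}\ge\frac{dK}{2S\delta}.$$

The probability is therefore at most $4\sqrt S\,\delta/K\le\delta/(2K)$. $\square$

### 7.1 Convergence Rates

**Proof of Theorem 3.** By (8) and (C3), every pass starts with $H\le f(x_{\rm in})$. Call a pass *unlucky* if the hypothesis of Theorem 1 or Theorem 2 holds in it, but the event promised by that theorem does not occur. Conditionally on the past, this has probability at most $\delta/K$. So, with probability at least $1-\delta$, none of the first $K$ passes is unlucky. Assume this event.

Every pass that does not stop lowers $H$ by at least $B/2$. If the pass reaches Phase II, this follows from (8) and (C3). Otherwise the hypothesis of Theorem 1 fails, so the decrease exceeds $\eta_1\hat\epsilon^2T_1/48\ge\min\{\Delta,B\}$. The decrease cannot exceed $\Delta$, so it exceeds $B$. Since $KB/2>\Delta$, the algorithm stops within $K$ passes.

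The output was accepted, so it has $Z\le\min\{\epsilon^2,\rho^2\}$. This gives the first condition of Definition 1 and, by Cauchy–Schwarz, the third. If the second condition failed, Theorem 2 and (C3) would have made the algorithm continue.

By Lemma 5 below, a pass takes $T_1+T_2+\tilde O(J/p)$ rounds. This is $\tilde O(T_1+T_2)$, because $T_2\ge1/(\eta_1\gamma)\ge1/p$. $\square$

**Proof of Corollary 1.** Take

$$\eta_2=\min\Big\{\eta_1,\frac{S^2}{L^2dp}\Big\},\qquad T_1=\Big\lfloor\frac{48\Delta}{\eta_1\hat\epsilon^2}\Big\rfloor+1,\qquad T_2=\max\{T,\lceil d/\gamma^3\rceil\}.$$

Since $\eta_1\le p$, we have $\eta_2^2\le\eta_1S^2/(L^2dp)\le(S/L)^2$. So (5) holds.

By (6), $\eta_2=\tilde\Theta(\gamma^2/(dp))$. Hence $T=\tilde O(dp/\gamma^3)$ and $T_2=\tilde\Theta(d/\gamma^3)$. The hypothesis on $\epsilon$ gives $\hat\epsilon=\tilde\Theta(\min\{\epsilon,\rho\})$. Finally, $K=\tilde O((1+\Delta)/\gamma^3)$, and Theorem 3 gives the bound. $\square$

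With this $T_1$ the hypothesis of Theorem 1 always holds. Our rule for a Phase I that accepts nothing is thus never used on the success event, and Corollary 1 does not depend on it.

**Proof of Corollary 2.** Since $K\min\{\Delta,B\}\le3\Delta$, we have $KT_1=O\big(K+\Delta/(\eta_1\hat\epsilon^2)\big)$. Moreover,

$$K=\tilde O(1+\Delta/\gamma^3),\qquad T_2=\tilde O\big(1/(p^2\gamma)+1/\gamma^2\big).$$

If $\hat\epsilon=R$, the term $\Delta/(p^2R^2)$ is absorbed by $\tilde O(\Delta/(p^2\gamma^4))$. This proves the stated bound.

Under the hypotheses of Corollary 1, each term containing $\Delta$ is bounded by the first entry of (2). The remaining terms are bounded by the second entry, because (6) gives $p^{-2}\le p^{-3}=\tilde O(d/\gamma^2)$. $\square$

## 8 Average Consensus Protocol

It remains to implement (C1)–(C3) by repeated multiplication by $W$.

**Lemma 5.** *There is an integer $k=\tilde O(1/p)$, fixed in advance, such that (C1)–(C3) hold throughout the first $K$ passes and each call takes $O(k)$ rounds.*

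*Proof.* We use induction on the calls. Suppose that all earlier calls were correct.

*Size of the inputs.* Put $G=\Delta+3B$. By (8), (10) and (C3), every state so far has $H\le f^*+G$. Hence $D^2\le G$. Applying (8) to one step of size $\eta_1$ from such a state also gives $\eta_1\|\bar y\|^2\le4G$. Each iteration therefore moves the mean by at most $2\sqrt G$, and each perturbation moves it by at most $1$. Consequently,

$$M=\max_i\big(|f_i(x_{\rm in})|+\|\nabla f_i(x_{\rm in})\|\big)+K\big(1+2(T_1+T_2)\sqrt G\big)+2\sqrt{G/\eta_1}+\sqrt{mG/\alpha}$$

bounds $\|x_i-x_{\rm in}\|$ and $\|y_i\|$ in these states. It also bounds $\|\tilde x_i+\xi-x_{\rm in}\|$ for every $\xi$ in the ball. Set

$$\tau=\frac{\hat\epsilon^2}{250\,mLM^2},\qquad k=\Big\lceil\frac1p\ln\frac{\sqrt m}\tau\Big\rceil .$$

Then $\sqrt m\,\sigma^k\le\tau$. So, for any array $\mathbf v$, every entry of $W^k\mathbf v$ is within $\tau\|\mathbf v_\perp\|$ of $\bar v$.

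*Initialization.* We have $\sigma^k\le\tau\le S$ and $\|\mathbf y_\perp^0\|\le\tau\|\mathbf g^0\|\le2\tau LM\le R$. This is (C2).

*Estimating $Z$ and $H$.* In $k$ rounds, node $i$ obtains $\hat x_i$ and $\hat y_i$ within $\tau M$ of $\bar x$ and $\bar y$. It forms the scalar

$$\|\hat y_i\|^2+\|x_i-\hat x_i\|^2\qquad\text{or}\qquad f_i(\hat x_i)+\|x_i-\hat x_i\|^2+\alpha\|y_i-\hat y_i\|^2 .$$

With $\bar x,\bar y$ in place of $\hat x_i,\hat y_i$, these scalars would average to $Z$ and $H$, respectively. On the region $\|\hat x_i-x_{\rm in}\|,\|\hat y_i\|\le2M$, each has absolute value at most $15LM^2$. Each is also $9LM$-Lipschitz in $\hat x_i$ and $4M$-Lipschitz in $\hat y_i$ there. After $k$ further rounds of averaging the scalars, every node therefore knows $Z$ or $H$ with error at most

$$(15+9+4)\,\tau LM^2<\hat\epsilon^2/8\le B/8 .$$

*Agreeing on a decision.* In (C1), a node votes yes if its estimate of $Z$ is at most $\hat\epsilon^2/2$. In (C3), it votes yes if its estimate of $\tilde H-H_{T_2}$ is at least $3B/4$. Whenever the test prescribes an answer, all nodes vote for that answer.

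The nodes average their votes for $k$ more rounds. Since $\tau<1/(2m)$, rounding to the nearest multiple of $1/m$ tells every node the exact fraction of yes votes. They accept, or continue, precisely when this fraction is $1$. This proves (C1) and (C3). $\square$
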